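\documentclass[12pt,reqno]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage{float}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\rm \underline{#1}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{The possible growth rates of sequences of distinct positive integers with integer averages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Venkatachala and Shallit studied the greedy sequence of distinct positive integers whose running averages are all integers. Its $n$th term is at most $\lfloor n\varphi\rfloor$, where $\varphi$ is the golden ratio. We ask what can be achieved without the greedy rule. Every infinite sequence $(x_n)$ of distinct positive integers with integer running averages satisfies $x_n\geq\lfloor n\varphi\rfloor$ infinitely often, and the possible values of $\limsup x_n/n$ form exactly the set $[\varphi,2]\cup[\varphi^2,\infty]$. Among those sequences that are permutations of the positive integers, the smallest value is $\varphi$ and the next is $\varphi^2$. For such permutations, the ratio of the $n$th average to $n$ can tend to any real number $c\geq 1$, but to no number strictly between $1/\sqrt2$ and $1$.
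\end{abstract}

\section{Introduction}

Let $\varphi=(1+\sqrt5)/2$. Call a finite or infinite sequence $x=(x_1,x_2,\ldots)$ of positive integers {\it admissible\/} if
\begin{itemize}
\item[(a)] its terms are distinct;
\item[(b)] each of its means $\mu_n=(x_1+\cdots+x_n)/n$ is an integer.
\end{itemize}
In 1996, Shapovalov \cite{Shapovalov} asked whether some permutation of the positive integers is admissible. In 2009, Venkatachala \cite{Venkatachala} showed that choosing each term as small as possible produces such a permutation $f$, and that its means are
\begin{equation}
h(n)=\lfloor n\varphi\rfloor-n+1=\lceil n/\varphi\rceil .
\label{hformula}
\end{equation}
See Table~\ref{tab1}. In the OEIS \cite{oeis}, $f$ is \seqnum{A019444} and $h$ is \seqnum{A019446}.

\begin{table}[H]
\begin{center}
\begin{tabular}{c|cccccccccccccccccc}
$n$ & 1&2&3&4&5&6&7&8&9&10&11&12&13&14&15&16&17&18\\
\hline
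$f(n)$ & 1&3&2&6&8&4&11&5&14&16&7&19&21&9&24&10&27&29\\
$h(n)$ & 1&2&2&3&4&4&5&5&6&7&7&8&9&9&10&10&11&12
\end{tabular}
\end{center}
\caption{The greedy admissible sequence and its means.}
\label{tab1}
\end{table}

Shallit \cite{Shallit} re-proved Venkatachala's results with finite automata, and noted the bound $f(n)\leq\lfloor n\varphi\rfloor$. He also treated the variants of Avdispahi\'c \& Zejnulahi \cite{AZ} and of Quet, in which the modulus is shifted. Dekking \cite{Dekking} gave an approach through the Wythoff sequences, and Mart\'{\i}nez \& Malaina \cite{MM} recently determined the greedy sequence that follows one altered initial segment.

These papers concern sequences that obey a greedy rule from some point on. A greedy choice makes the present term small, but it might force later terms to be large. So is the constant $\varphi$ imposed by the divisibility condition, or only by the algorithm? More generally, which numbers occur as the {\it growth rate}
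$$\lambda(x)=\limsup_{n\to\infty}\frac{x_n}{n}$$
of an infinite admissible sequence? We have not found these questions in the literature.

The greedy sequence can be beaten at a particular index: there are $31$ numbers forming an admissible sequence with both a smaller sum and a smaller maximum than $f(1),\ldots,f(31)$. Nevertheless, we show in Section~\ref{sec3} that $f$ minimizes $\mu_1+\cdots+\mu_n$ for every $n$ at once. It follows that $\lambda(x)\geq\varphi$. In Section~\ref{sec4} we prove that the set of all growth rates is
$$[\varphi,2]\cup[\varphi^2,\infty].$$

Sections~\ref{sec5} and \ref{sec6} deal with permutations, by which we always mean permutations of the positive integers. For these, $\varphi$ is an isolated growth rate and the next one is $\varphi^2$, which begins an interval of growth rates. The possible limits of $\mu_n/n$ avoid $(1/\sqrt2,1)$ and include all of $[1,\infty)$. We do not determine these two sets for permutations completely. The isolated minimum, the gaps and the half-line recall the Lagrange spectrum \cite{CF}, although we use nothing from that theory.

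The only outside facts needed in the proofs are Eq.~\eqref{hformula} and that $f$ is a permutation. No proof depends on a computer.

\section{The steps of an admissible sequence}
\label{sec2}

For $n\geq2$, call $d_n=\mu_n-\mu_{n-1}$ the {\it step\/} at time $n$, and call $n$ a {\it rise\/} if $d_n>0$. From $x_n=n\mu_n-(n-1)\mu_{n-1}$ we get
\begin{equation}
x_n=\mu_{n-1}+nd_n=\mu_n+(n-1)d_n,
\label{step}
\end{equation}
and hence
\begin{equation}
x_{n+1}-x_n=(n+1)d_{n+1}-(n-1)d_n .
\label{diff}
\end{equation}
To build an admissible sequence, we choose integer steps for which the numbers \eqref{step} are positive and distinct. A number is {\it used\/} once it has appeared as a term.

\begin{lemma}
\label{basic}
Let $x$ be admissible.
\begin{itemize}
\item[(a)] We have $\mu_n\geq(n+1)/2$.
\item[(b)] If $d_n<0$, then $\mu_n\geq n$.
\item[(c)] If $d_i\geq0$ for $m<i\leq n$, then $(m,n]$ contains at least $(n-m-1)/2$ rises.
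\end{itemize}
\end{lemma}

\begin{proof}
Part (a) holds because the terms are distinct and positive. Part (b) follows from Eq.~\eqref{step} and $x_n\geq1$. For (c), Eq.~\eqref{diff} shows that two consecutive steps cannot both be $0$.
\end{proof}

Now suppose that $x$ is infinite and $d_i\geq0$ for all $i>n_0$. A rise puts a term far above the current mean, and the mean overtakes this term later. To measure the delay, for $n\geq n_0$ let $n'$ be the largest $m\geq n_0$ such that $m=n_0$ or $\mu_m+m-1\leq\mu_n$. Then $n'<n$ for $n>n_0$, and $n'\to\infty$ with $n$. If the steps are bounded, then
\begin{equation}
\mu_{n'}+n'=\mu_n+O(1).
\label{delay}
\end{equation}
Let $U(n)$ be the number of rises in $(n',n]$, and let $V(n)$ be the number of $i\in(n_0,n']$ with $x_i>\mu_n$. By Eq.~\eqref{step}, every index counted by $V(n)$ has $d_i\geq2$.

\begin{lemma}
\label{count}
In this situation, $U(n)+V(n)\geq n-\mu_n$ for all large $n$. If $x$ is a permutation, then also $U(n)+V(n)\leq n-\mu_n+1$ for all large $n$.
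\end{lemma}

\begin{proof}
For large $n$, the first $n_0$ terms are at most $\mu_n$. An index $i\in(n',n]$ has $x_i>\mu_n$ exactly when it is a rise. So $U(n)+V(n)$ counts the terms among $x_1,\ldots,x_n$ that exceed $\mu_n$. There are at most $\mu_n$ others. Every term after $x_n$ is at least $\mu_n$, so in a permutation there are at least $\mu_n-1$ others.
\end{proof}

\section{Optimality of Venkatachala's sequence}
\label{sec3}

Write $M_n=\mu_1+\cdots+\mu_n$ and $H_n=h(1)+\cdots+h(n)$. Given $1\leq m\leq n$, let $I$ consist of $1,\ldots,m$ together with those $i\in(m,n]$ for which $d_i=0$. Since $x_i=\mu_i$ when $d_i=0$, for every $v$ we have
\begin{equation}
nv-M_n=\sum_{i\in I}(v-x_i)+(m\mu_m-M_m)+\sum_{\substack{m<i\leq n\\ d_i\neq0}}(v-\mu_i).
\label{split}
\end{equation}
We will choose $m$ and $v$ so that the three parts can be compared separately with their greedy counterparts.

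For integers $v\geq1$, define $\Phi(v)=\sum_{i\geq1}\max(v-h(i),0)$. Since $h$ is nondecreasing, for all $m$ we have
\begin{equation}
mv-H_m\leq\Phi(v),\quad\text{with equality if $h(m)=v$.}
\label{legendre}
\end{equation}

\begin{lemma}
\label{phi}
If $v\geq1$ and $y=\lceil v/\varphi^2\rceil$, then $\Phi(v)=\binom v2+\Phi(y)+\binom{v-y}2$.
\end{lemma}

\begin{proof}
Apply Eq.~\eqref{split} to $f$ with $m=\lfloor y\varphi\rfloor$ and $n=\lfloor v\varphi\rfloor$. These are the last indices at which $h$ equals $y$ and $v$, respectively. So the left side is $\Phi(v)$ and the middle part is $\Phi(y)$. The rises in $(m,n]$ have means $y+1,\ldots,v$, so the last part is $\binom{v-y}2$.

The mean moves from $j$ to $j+1$ at time $i=\lfloor j\varphi\rfloor+1$, and then $f(i)=j+i=\lfloor j\varphi^2\rfloor+1$. This is at most $v$ exactly when $j<y$, that is, when $i\leq m$. At all other times $f(i)=h(i)$. Hence $I=\{i: f(i)\leq v\}$. As $f$ is a permutation, the first part is $\binom v2$.
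\end{proof}

\begin{theorem}
\label{optimal}
Let $x$ be admissible.
\begin{itemize}
\item[(a)] We have $\mu_1+\cdots+\mu_n\geq h(1)+\cdots+h(n)$ for every $n$.
\item[(b)] If $x$ is infinite, then infinitely many $n$ satisfy both $\mu_n\geq h(n)$ and $x_n\geq\lfloor n\varphi\rfloor$. In particular, $\lambda(x)\geq\varphi=\lambda(f)$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Suppose that $n$ is least with $M_n<H_n$. By Lemma~\ref{basic}(a) we have $n\geq3$. Put $v=h(n)$ and $y=\lceil v/\varphi^2\rceil$. Then $v<n$ and $(v-1)\varphi<n$, and the minimality of $n$ gives $\mu_n\leq v-1$.

Let $t\leq n$ be the last time with a negative step, or $t=1$ if there is none. Then $\mu_t\geq t$, and Lemma~\ref{basic}(c) gives
$$n\leq t+2(\mu_n-\mu_t)+1\leq2v-1-\mu_t .$$
Therefore
$$\mu_t<2v-1-(v-1)\varphi=v/\varphi^2+1/\varphi<y+1,$$
and so $\mu_t\leq y$. On the other hand, $\mu_n\geq(n+1)/2>(v+1)/2\geq y$. Thus there is a largest $m\in[t,n]$ with $\mu_m\leq y$, and it satisfies $m<n$.

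Consider Eq.~\eqref{split} for this $m$. The first part is at most $\binom v2$, because the $x_i$ are distinct and positive. The second is at most $my-H_m\leq\Phi(y)$, by the minimality of $n$ and \eqref{legendre}. There are no negative steps in $(m,n]$, so the means in the third part are distinct integers between $y+1$ and $v-1$. That part is therefore at most $\binom{v-y}2$. Lemma~\ref{phi} now gives $nv-M_n\leq\Phi(v)=nv-H_n$, a contradiction.

(b) There are infinitely many rises, since $\mu_n\to\infty$. Suppose that $\mu_n<h(n)$ at all large rises. As $h$ is nondecreasing, the same inequality then holds for all large $n$. So $M_n-H_n\to-\infty$, contrary to (a). Finally, at a rise with $\mu_n\geq h(n)$, Eq.~\eqref{step} gives $x_n\geq h(n)+n-1=\lfloor n\varphi\rfloor$. The same equation gives $f(n)\leq\lfloor n\varphi\rfloor$ for all $n$.
\end{proof}

\begin{remark}
\label{beaten}
The summation in (a) cannot be dropped. The sequence
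\begin{gather*}
1,3,2,6,8,4,11,5,23,7,29,9,22,10,25,27,\\
12,30,13,33,14,36,15,39,16,42,17,45,18,48,19
\end{gather*}
is admissible, with $31$ terms, mean $19$ and maximum $48$. In comparison, $h(31)=20$ and $f(31)=50$.
\end{remark}

\section{The set of growth rates}
\label{sec4}

If $d_n\leq1$ for all large $n$, then $\mu_n\leq n+O(1)$, and so $\lambda(x)\leq2$. We first determine the cost of taking larger steps infinitely often.

\begin{lemma}
\label{trap}
Suppose that $x$ is admissible, $d_n\geq2$ infinitely often, and $\lambda(x)<2+c$ for some $c<1$. Then for all large $n$ we have $\mu_n<n$ and $d_n\in\{0,1,2\}$, with $\mu_n\leq cn$ whenever $d_n=2$.
\end{lemma}

\begin{proof}
By Eq.~\eqref{step}, every large $n$ with $d_n\geq2$ has $d_n=2$ and $\mu_n\leq cn$. Starting from one such index, induction gives $\mu_n<n$ from there on. Lemma~\ref{basic}(b) then excludes negative steps.
\end{proof}

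\begin{theorem}
\label{gap}
If $x$ is admissible and $d_n\geq2$ infinitely often, then $\lambda(x)\geq\varphi^2$.
\end{theorem}

\begin{proof}
Suppose not. Since $\varphi^2=2+1/\varphi$, Lemma~\ref{trap} applies with some $c<1/\varphi$. Choose $n_0$ so that its conclusions hold for $n\geq n_0$. Put
$$R=\limsup_{n\to\infty}\frac n{\mu_n},\qquad \eta=\frac1{1+\varphi}-\frac1{1+R},\qquad \alpha=\limsup_{n\to\infty}\frac{V(n)}{\mu_n}.$$
Then $\varphi<1/c\leq R\leq2$, so $0<\eta<(R-\varphi)/4$. Also $\alpha\leq2$.

Let $T(n)$ be the number of steps equal to $2$ in $(n',n]$, so that $U(n)=\mu_n-\mu_{n'}-T(n)$. By Eq.~\eqref{delay} we have $\mu_{n'}\geq(1/(1+R)-o(1))\mu_n$. Since $2-1/(1+\varphi)=\varphi$, Lemma~\ref{count} gives
\begin{equation}
n+T(n)\leq2\mu_n-\mu_{n'}+V(n)\leq(\varphi+\eta+o(1))\mu_n+V(n).
\label{key}
\end{equation}

Next we bound $\alpha$. Suppose $V(n)>0$, and let $z\leq n'$ be the largest index that it counts. Then $d_z=2$, so $z\geq\varphi\mu_z$. Also $z\to\infty$ with $n$, because $x_z>\mu_n$. Every index $i$ counted by $V(n)$ lies in $(z',z]$, since $i\leq z'$ would imply
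$$x_i=(\mu_i+i-1)+(i-1)\leq\mu_z+z-1\leq\mu_n .$$
Hence $V(n)\leq T(z)$, and applying \eqref{key} at $z$ gives
$$V(n)\leq(\eta+o(1))\mu_z+V(z).$$
Moreover $2\mu_z\leq\mu_z+z-1\leq\mu_n$. It follows that $\alpha\leq(\eta+\alpha)/2$, that is, $\alpha\leq\eta$.

Dividing \eqref{key} by $\mu_n$, we now get $R-\varphi\leq2\eta<(R-\varphi)/2$. This is impossible, since $R>\varphi$.
\end{proof}

We turn to constructions. Call an admissible sequence $x_1,\ldots,x_r$ {\it settled\/} if all of its terms are at most $\mu_r+r$. By Eq.~\eqref{step}, a positive step from a settled sequence always produces an unused number.

\begin{lemma}
\label{cruise}
Let $1/\varphi\leq c\leq1$. Every settled sequence $x_1,\ldots,x_r$ has an infinite admissible extension by steps $0$ and $1$ such that $\mu_n=cn+O(1)$. All its prefixes of length at least $r$ are settled.
\end{lemma}

\begin{proof}
For $n>r$, take $d_n=0$ if $\mu_{n-1}$ is unused and $\mu_{n-1}\geq cn$, and take $d_n=1$ otherwise. The sequence stays admissible and settled. The error $E_n=\mu_n-cn$ is always at least $\min(E_r,0)$, so it remains to bound it from above. We use the notation of Section~\ref{sec2} with $n_0=r$.

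Given $n>r$, let $m$ be the largest index in $[r,n]$ such that $m=r$ or $E_m<c$. When the mean first reaches an integer $v$ with $\mu_m<v<\mu_n$, the next step is $0$ unless $v$ is already used. If it is used, then $v$ is one of the first $r$ terms, or was produced by one of the $\mu_{n'}-\mu_{m'}$ rises in $(m',n']$. Therefore
$$n-m\geq2(\mu_n-\mu_m)-(\mu_{n'}-\mu_{m'})-O(1).$$
By Eq.~\eqref{delay}, $(1+c)\mu_{j'}=c\mu_j+E_{j'}+O(1)$ for all $j\geq r$. Using this for $j=m$ and $j=n$, together with the lower bound on $E_{m'}$, we get
$$c(n-m)\geq\frac{c(2+c)}{1+c}(\mu_n-\mu_m)-\frac c{1+c}E_{n'}-O(1).$$
The first fraction is at least $1$, because $c^2+c\geq1$. Since $E_m=O(1)$, we obtain $E_n\leq\frac c{1+c}E_{n'}+O(1)$. By induction, $E_n$ is bounded above.
\end{proof}

\begin{theorem}
\label{spectrum}
The set of growth rates of infinite admissible sequences is $[\varphi,2]\cup[\varphi^2,\infty]$.
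\end{theorem}

\begin{proof}
Theorems~\ref{optimal} and \ref{gap}, and the first sentence of this section, exclude all other values. For $\lambda\in[\varphi,2]$, apply Lemma~\ref{cruise} to the one-term sequence $x_1=1$, with $c=\lambda-1$. For $\lambda=\infty$, take $x_n=n^3-(n-1)^3$.

Now let $\varphi^2\leq\lambda<\infty$. Write $\lambda=D+c$, where $D\geq2$ is an integer and $1/\varphi\leq c<\varphi$, and put $c_0=\min(c,1)$. Starting from $x_1=1$, repeat the following three operations forever.
\begin{itemize}
\item[(i)] Extend the current settled sequence by Lemma~\ref{cruise}, with slope $c_0$, up to a time $m$. Choose these times so that $\mu_m/m\to c_0$ as the rounds go on.
\item[(ii)] Let $N$ be least with $N\equiv2\pmod{2D}$ and $N\geq2+m(D-c_0)/(D-c)$. Take $d_n=D$ for $m<n<N$, and $d_N=2$.
\item[(iii)] Take steps equal to $1$ until the sequence is settled again.
\end{itemize}
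The terms from (ii) and (iii) exceed $\mu_m+m$, so we need only compare them with one another. By Eq.~\eqref{diff}, the terms $x_{m+1},\ldots,x_{N-1}$ form a progression with difference $2D$, and
$$x_N-x_{N-1}=4-(D-2)(N-2).$$
This difference is $4$ if $D=2$, and is not divisible by $2D$ if $D\geq3$. So the terms from (ii) are distinct and have the same parity. Next, $x_{N+1}-x_N=3-N$ is odd, and the terms from (iii) increase by $2$. They therefore have the other parity, and the sequence is admissible.

During (ii), the ratio $\mu_n/n$ increases from $c_0+o(1)$ to $c+o(1)$. Hence the maximum of $x_n/n$ there is $D+c+o(1)$. During (iii) and the following (i), the steps are at most $1$. So there $\mu_n/n\leq\max(1,c)+o(1)$ and $x_n/n\leq\max(2,c+1)+o(1)$. Thus $\lambda(x)=D+c$.
\end{proof}

\section{Results on permutations}
\label{sec5}

Requiring every positive integer to appear creates further gaps.

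\begin{theorem}
\label{perm}
Let $x$ be an admissible permutation.
\begin{itemize}
\item[(a)] We have $\lambda(x)\in\{\varphi\}\cup[\varphi^2,11/4]\cup[3,\infty]$.
\item[(b)] If $\mu_n/n$ tends to a real number $c$, then $c\in[1/\varphi,1/\sqrt2\,]\cup[1,\infty)$.
\end{itemize}
\end{theorem}

\begin{proof}
If the steps are eventually nonnegative, then Lemmas~\ref{basic}(c) and \ref{count} give $(n-n'-1)/2\leq n-\mu_n+1$ for large $n$. In other words,
\begin{equation}
2\mu_n\leq n+n'+3 .
\label{half}
\end{equation}

(a) First suppose that $d_n\leq1$ for all large $n$. Then $\mu_n-n$ is eventually nonincreasing. It is not eventually constant, since a permutation cannot satisfy $x_{n+1}=x_n+2$ for all large $n$. So eventually $\mu_n<n$ and $d_n\in\{0,1\}$, and Lemma~\ref{count} gives $\mu_n-\mu_{n'}\leq n-\mu_n+1$. Put $R=\liminf n/\mu_n$. With Eq.~\eqref{delay} we obtain $R\geq2-1/(1+R)$, and hence $R\geq\varphi$. Thus $\lambda(x)\leq1+1/\varphi=\varphi$, and equality holds by Theorem~\ref{optimal}.

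Otherwise $\lambda(x)\geq\varphi^2$, by Theorem~\ref{gap}. If $\lambda(x)<3$, then Lemma~\ref{trap} shows that eventually $d_n\in\{0,1,2\}$. For large $n$, Lemma~\ref{basic}(a) and the definition of $n'$ give $n'\leq(2\mu_n+1)/3$. So \eqref{half} yields $\mu_n\leq3n/4+O(1)$, and $\lambda(x)\leq11/4$.

(b) We have $c\geq1/\varphi$ by Theorem~\ref{optimal}. If $c<1$, then the steps are eventually nonnegative by Lemma~\ref{basic}(b), and $(1+c+o(1))n'\leq\mu_n$. Now \eqref{half} gives $2c\leq1+c/(1+c)$, that is, $2c^2\leq1$.
\end{proof}

The sequences with growth rate at least $\varphi^2$ in Theorem~\ref{spectrum} were allowed to skip numbers. A permutation with nondecreasing means has less freedom: its mean can only step over numbers that are already used, and the term produced by a step $2$ may later get in the way of a step $1$. We show that each such collision can be avoided at the price of one more step $2$, and that the resulting chains of corrections stay apart.

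\begin{theorem}
\label{second}
For every $c\in[1/\varphi,\,1/\varphi+1/1000]$ there is an admissible permutation $x$ with $\mu_n/n\to c$ and $\lambda(x)=2+c$. In particular, $\varphi^2$ is the second smallest growth rate of an admissible permutation.
\end{theorem}

\begin{proof}
Put
$$\rho=\frac{(c^2+c-1)(c+2)}{2(c+1)},$$
so that $0\leq\rho<1/400$. Call a time $n$ a {\it junction\/} if $\mu_n$ and $\mu_n+1$ are both used at that time. The sequence $f$ has infinitely many junctions: if $v+1$ is produced by a rise, then the last time with mean $v$ is one. Begin with a prefix of $f$ that ends at a junction and has length at least $200$.

\medskip\noindent{\it Stages.}
We continue in stages, each leading from a junction to a later one. An {\it ordinary\/} stage opens with two steps $1$, and a {\it double\/} stage opens with one step $2$. After the opening, and for as long as we are not at a junction, we take a step $0$ if the mean is unused and a step $1$ otherwise. At the end of each stage, all positive integers up to the mean are used. So we get a permutation, provided that no term is repeated.

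The {\it position\/} of a stage that starts at time $n$ is $s=\mu_n+n$. A double stage produces the term $\mu_n+2n+2>s+200$, which we call an {\it obstacle}. It exceeds all earlier terms. The term produced by a step $1$ exceeds all earlier terms other than obstacles. So a repetition can only occur when a step $1$ hits an obstacle.

We maintain the following properties.
\begin{itemize}
\item[(P1)] The positions of consecutive stages differ by at most $24$.
\item[(P2)] The positions of any two double stages differ by at least $150$.
\end{itemize}
Between any two times, the increments of the mean and of the time satisfy $\Delta\mu\leq2\Delta n$, and so
\begin{equation}
\Delta\mu+2\Delta n\geq\tfrac43(\Delta\mu+\Delta n).
\label{expand}
\end{equation}
Thus (P2) implies that any two obstacles differ by at least $200$.

Suppose that both properties hold so far, and consider a stage with position $s=\mu_n+n$. No two consecutive stages have been double. So between successive steps $1$, and after the last of them, there are at most one step $2$ and two steps $0$. A step $d$ adds $d+1$ to the sum of mean and time. Hence the terms produced by steps $1$ increase from $3$ to at least $s-6$, with differences at most $7$. One of $\mu_n+3,\ldots,\mu_n+9$ is therefore used. The stage raises the mean by at most $8$ and has at most $16$ steps, which gives (P1).

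The rises in this stage produce terms larger than $s>\mu_n+9$. So the steps after the opening are the same in both versions of the stage. In the ordinary version, the steps $1$ produce $s+1$, $s+3$, and a set $W$ of integers at least $s+5$, no two of them consecutive. In the double version they produce $W-1$, which is disjoint from $\{s+1,s+3\}\cup W$. All these numbers lie in $(s,s+24)$, and this interval contains at most one obstacle. Consequently, if the ordinary version would hit an obstacle $w$, then the double version hits none. In this case we say that the stage is {\it forced\/} by $w$. The double version leads to a position at least $w$, so each obstacle forces at most one stage.

\medskip\noindent{\it The rule.}
Call a stage with position $s$ {\it free\/} if all earlier double stages have positions at most $s-150$ and there is no obstacle in $(s,s+174]$. Let $Q(s)$ be the number of double stages with position less than $s$. We make a stage double exactly when it is forced, or when it is free and $Q(s)<\rho s+\sqrt s$. No term is then repeated.

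To check (P2), let $s_1<s_2$ be the positions of successive double stages. If the second is free, there is nothing to prove. Suppose it is forced by $w$, so that $s_2<w<s_2+24$. If the first is free, then $w>s_1+174$. If the first is forced by $w_1$, then $w\geq w_1+200>s_1+200$. In both cases $s_2>s_1+150$.

\medskip\noindent{\it The number of double stages.}
We claim that $Q(s)\to\infty$ and
\begin{equation}
Q(s)=\rho s+O(\sqrt s).
\label{Q}
\end{equation}
Every interval $[a,a+400)$ beyond the initial position contains the position of a stage that is double or free. Indeed, suppose that none of its stages is double. The first position $s\geq a+150$ is less than $a+174$. If that stage is not free, there is an obstacle $w\in(s,s+174]$. The first position at or after $w$ is less than $w+24<a+400$, and that stage is free because the next obstacle is at least $w+200$.

So $Q$ increases at least once in every interval of length $400$ on which $Q(s)<\rho s+\sqrt s$. This shows that $Q(s)\to\infty$. Since $\rho<1/400$, it also shows that $E(s)=Q(s)-\rho s$ is bounded below.

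For the upper bound, let $s_0$ be the position of the last unforced double stage before $s$, or the initial position if there is none. Then $E(s_0)\leq\sqrt s$. The double stages with positions in $(s_0,s)$, if any, are forced by distinct obstacles in $(s_0,s+24)$. Let $p\leq q$ be the first and last positions of the stages that produced these obstacles. By \eqref{expand} we have $q-p\leq\frac34(s+24-s_0)$, and similarly $q\leq\frac34(s+24)$. The number of these obstacles is at most
$$Q(q+1)-Q(p)\leq\rho(s-s_0)+E(q+1)+O(1).$$
Therefore
$$E(s)\leq\sqrt s+\max_{0\leq t\leq3s/4+19}E(t)+O(1),$$
and \eqref{Q} follows by induction.

\medskip\noindent{\it The means.}
By \eqref{Q}, the number of steps $2$ up to time $j$ is $\rho(\mu_j+j)+O(\sqrt j)$. Take $n_0=1$ in Section~\ref{sec2}, and let $n''$ be the largest $j$ with $\mu_j+2(j-1)\leq\mu_n$. Then $\mu_{n''}+2n''=\mu_n+O(1)$, and $V(n)$ counts the steps $2$ in $(n'',n']$. Using Eq.~\eqref{delay}, we find
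$$U(n)=\mu_n-\mu_{n'}-\rho n+O(\sqrt n),\qquad V(n)=\rho\mu_n-\rho(\mu_{n''}+n'')+O(\sqrt n).$$
Their sum is $n-\mu_n+O(1)$, by Lemma~\ref{count}. In terms of $R_n=n/\mu_n\in[1/2,2]$, this says
$$(1+\rho)R_n=2+\rho-\frac1{1+R_{n'}}-\rho\,\frac{1+R_{n''}}{1+2R_{n''}}+o(1).$$
By the choice of $\rho$, the constant $1/c$ satisfies this relation with no error term. On $[1/2,2]$ the two fractions have Lipschitz constants at most $4/9$ and $1/4$. Hence $\delta=\limsup|R_n-1/c|$ satisfies $(1+\rho)\delta\leq(4/9+\rho/4)\delta$, and so $\delta=0$.

Thus $\mu_n/n\to c$. All steps are at most $2$ and infinitely many equal $2$, so $\lambda(x)=2+c$.
\end{proof}

\section{Going further}
\label{sec6}

\subsection{A half-line of limiting means}

Negative steps become available once the mean exceeds the index. They allow us to show that the gap in Theorem~\ref{perm}(b) ends exactly at $1$. Inserting large auxiliary terms in order to reach the least unused number is a well-known way of solving Shapovalov's problem. Here we must do so without disturbing $\mu_n/n$, and for that reason we collect many unused numbers at a time.

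\begin{theorem}
\label{ray}
For every real $c\geq1$ there is an admissible permutation with $\mu_n/n\to c$.
\end{theorem}

\begin{proof}
Write $c=k+\theta$ with $k=\lfloor c\rfloor$, and put $K=2k\geq2$ and $g_n=\mu_n-k(n+1)$. If we write the next step as $d_{n+1}=e-k$, then Eq.~\eqref{step} becomes
$$x_{n+1}=g_n+(n+1)e,\qquad g_{n+1}=g_n+e-K .$$
Our goal is $g_n=\theta n+o(n)$.

A {\it run\/} is a maximal progression $a,a+K,a+2K,\ldots$ of unused positive integers, finite or infinite. Let $\ell(a)=\lceil Aa^{3/5}\rceil$. We will maintain the property
\begin{itemize}
\item[(P)] every run with first term $a$ has at least $\ell(a)$ terms.
\end{itemize}
Begin with $x_i=1+K(i-1)$ for $1\leq i\leq N$. Then $g_N=1-K$, and (P) holds. We choose $A$ large in terms of $K$, and then $N$ large in terms of $A$ and $K$. Until $N$ is fixed, implied constants depend only on $A$ and $K$.

\medskip\noindent{\it Moves.}
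At a time $n$ between moves, write $g=g_n$, let $u\leq n+1$ be the least unused number, and call $w=g+K(n+1)$ the {\it pointer}. There are two kinds of move.

A {\it wait\/} is one step with $e=K$. It produces the {\it wait value\/} $w$ and leaves $g$ unchanged. It is {\it legal\/} if $w$ is unused and (P) is preserved. The first $N$ terms also count as wait values.

A {\it sweep\/} uses the first $b$ terms of the run that begins at $u$. We take $b=\ell(u)$ if the rest of the run then satisfies (P), and otherwise we take the whole run. In both cases $\ell(u)\leq b=O(u^{3/5})$. Put $L=u+K(b-1)-g$. For an integer $a\in[L/3,2L/3]$, to be chosen below, we take a step with $e=K+a$ and a step with $e=K+L-a$. They produce the two {\it jump values}
$$p=w+(n+1)a,\qquad q=g+a+(n+2)(K+L-a).$$
We then take $b$ steps with $e=0$. These produce the {\it swept values\/} $u+K(b-1),\ldots,u+K,u$, and leave $g$ equal to $u-K$.

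Between moves we always have $g+K<u$, and $g$ never decreases from one move to the next. So the pointer grows by at least $K$ in each move. Hence all wait values are less than the current pointer, and no two of them are consecutive integers.

\medskip\noindent{\it A sweep is always possible.}
If two sweeps begin with least unused numbers $u_1<u_2$ that are congruent modulo $K$, then $u_2\geq u_1+u_1^{3/5}$. Summing over dyadic ranges, we see that the number $S$ of sweeps made so far satisfies
\begin{equation}
S\leq Cu^{2/5},
\label{sweeps}
\end{equation}
where $C$ depends only on $K$. All earlier swept values are at most $g+O(u^{3/5})$. Among any $4S+2$ consecutive positive integers above them, at most $2S+1$ are wait values and at most $2S$ are jump values, so one is unused. Therefore $u-g=O(u^{3/5})$, and
$$Au^{3/5}\leq L=O(u^{3/5}).$$

As $a$ increases by $1$, the number $p$ increases by $n+1$ and $q$ decreases by $n+1$. So at most $4S+1$ choices of $a$ put $p$ or $q$ at distance less than $n/2$ from an earlier jump value, or from each other. If $A>12C+6$, then \eqref{sweeps} leaves a choice that does neither, and we take it.

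Both $p$ and $q$ are at least $w+(n+1)L/3$. For large $N$, all swept values, including the new ones, are less than $w-n$. So $p$ and $q$ are at distance at least $n/2$ from every other used number. Each run adjacent to one of them has at least $n/(2K)-1$ terms. Its first term is $O(n^{8/5})$, so (P) requires only $O(n^{24/25})$ terms. Thus, for large $N$, the sweep repeats no term and preserves (P).

\medskip\noindent{\it Illegal waits.}
If $w$ is already used, then it is a jump value. Otherwise, a wait splits the run containing $w$ into two possibly empty parts, and a part that violates (P) has $O(n^{3/5})$ terms. A short upper part is followed by a jump value. For large $N$, a short lower part is preceded by a jump value or a wait value; also $w-K$ is then unused, so the previous move was a sweep. Hence, if waiting is illegal, then
\begin{itemize}
\item[(I)] some jump value is within $O(n^{3/5})$ of $w$; or
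\item[(II)] the previous move was a sweep, and the last wait value is within $O(n^{3/5})$ of $w$.
\end{itemize}

\medskip\noindent{\it The rule.}
Fix $N$. We wait if $g>\theta n+\sqrt n$ and waiting is legal, and we sweep otherwise. Waiting does not change $g$, so there are infinitely many sweeps. The sequence is therefore an admissible permutation. During a move, the time, $g$ and the pointer vary by $O(n^{3/5})$. So it suffices to estimate $g_n$ when $n$ is a time between moves.

For the lower bound, let $m\leq n$ be the time of the last wait value. Then $g_m\geq\theta m-O(1)$. By \eqref{sweeps}, the times in $(m,n]$ produce $n-m-O(n^{2/5})$ swept values. They are distinct, and lie between $g_m$ and $g_n+O(n^{3/5})$. Hence
$$g_n\geq g_m+n-m-O(n^{3/5})\geq\theta n-O(n^{3/5}).$$

For the upper bound, let $m\leq n$ be the end of the last move that began at a time $t$ with $g_t\leq\theta t+\sqrt t$. (The first move is of this kind.) Then $g_m\leq\theta n+O(n^{3/5})$, and every sweep between $m$ and $n$ is caused by (I) or (II). Let $B=O(n^{3/5})$ bound the distances in (I) and (II), and the growth of the pointer in one move, up to time $n$.

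Each of these sweeps begins with the pointer within $2B$ of a jump value, or within $B$ of its value at time $m$. This is clear in case (I). In case (II), either the last wait ended by time $m$, or it was followed immediately by a sweep caused by (I), and the claim follows.

The jump values involved here are $O(n)$. A sweep that begins with least unused number $u$ has jump values at least $u^{8/5}/3$. So they come from sweeps with $u=O(n^{5/8})$, and by \eqref{sweeps} there are $O(n^{1/4})$ of them. The sweeps that begin with the pointer in a given interval of length $4B$ increase the pointer by at most $5B$ in total, and they increase $g$ by less. Therefore
$$g_n\leq g_m+O(Bn^{1/4})\leq\theta n+O(n^{17/20}),$$
which completes the proof.
\end{proof}

\subsection{Two open problems}

By Theorems~\ref{perm}, \ref{second} and \ref{ray}, the set $\mathcal L$ of finite limits of $\mu_n/n$, taken over all admissible permutations, satisfies
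$$[1/\varphi,\,1/\varphi+1/1000]\cup[1,\infty)\ \subseteq\ \mathcal L\ \subseteq\ [1/\varphi,\,1/\sqrt2\,]\cup[1,\infty).$$
We have not tried to optimize the constant $1/1000$. Is $\mathcal L\cap(0,1)$ an interval, and what is its supremum?

Remark~\ref{beaten} shows that a mean can fall below the greedy mean, and Theorem~\ref{optimal} shows that it cannot stay there. Is there an admissible sequence with $\liminf\mu_n/n<1/\varphi$?

\end{document}
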